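\documentclass[11pt]{article}
\usepackage[a4paper,margin=2.6cm]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\prop}[1]{\textup{\textbf{[P#1]}}}

\title{\Large\sc Every extensive distance between\\ categorical random vectors is information-based}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\noindent{\it Abstract}

\begin{center}
{\small\begin{minipage}{12.5cm}
We determine all the distances between categorical random vectors that grow in proportion to the sample size and do not increase when one independent vector is appended to both arguments. Such a distance depends on the joint law only through the two marginals and the mutual information. More precisely, it is a sublinear function of the entropy distance and of the differences between the R\'enyi entropies of the marginals. No formula, symmetry or additivity is assumed, and on the class of vectors with finite entropy no continuity is assumed either. If the appended vector may be arbitrary, the distance is a monotone sublinear function of the two conditional entropies. The information distance and the entropy distance are then the smallest and the largest symmetric solutions, once the unit is fixed. Consequences are drawn for normalized divergences and for prediction.
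\end{minipage}}
\end{center}

\noindent{\it Keywords and phrases}. Mutual information, information distance, entropy distance, triangular inequality, R\'enyi entropy, axiomatic characterization.

\section{Introduction}

Two metrics are commonly used to compare categorical random vectors. The \emph{entropy distance} $D^E$, which goes back to Shannon \cite{Sha}, is the sum of the two conditional entropies. The \emph{information distance} $D^I$ is their maximum, and is the Shannon version of the algorithmic distance of \cite{BGLVZ}. Their normalized versions $d^E$ and $d^I$ are also metrics \cite{Raj,Li,Kra}.

Coeurjolly, Drouilhet and Robineau \cite{CDR} looked for the general concept behind these examples. They listed properties \prop{1}--\prop{11} that an information divergence may be asked to satisfy, leaving the underlying measure of similarity unspecified. They then chose the mutual information as this measure, considered only functions of the conditional entropies and of the mutual information, and gave sufficient conditions for the triangular inequality. It is natural to ask whether anything is lost by these choices. Many other measures of dependence grow linearly with the sample size, for instance the informations of R\'enyi type and the common information of G\'acs and K\"orner \cite{GK}. One could hope to build from them a metric that separates dependence structures which the mutual information confuses.

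We prove that this is impossible. Assume that $\Delta$ satisfies the triangular inequality, is multiplied by $n$ on $n$ independent copies, and does not increase when the same independent vector is appended to both arguments. Then
\[
\Delta(X,Y)=N\Big(D^E(X,Y),\ \big(H_\alpha(X)-H_\alpha(Y)\big)_{\alpha=1,2,\dots}\Big),
\]
where $H_\alpha$ is the R\'enyi entropy and $N$ is sublinear and nondecreasing in its first argument. Conversely, every such $N$ gives a solution. Thus R\'enyi quantities may be used to compare the marginals, but the dependence can enter only through Shannon's mutual information. If the appended vector need not be independent, the R\'enyi terms disappear, and every symmetric solution with the usual unit lies between $D^I$ and $D^E$. The lower bound is a Shannon counterpart of the minimality theorem of \cite{BGLVZ}, in which our three properties take the place of computability and of a Kraft-type condition.

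The closest earlier results are characterizations of a single quantity by exact identities. Meil\u a \cite{Mei} obtains $D^E$ from additivity along the lattice of partitions and a convex decomposition rule. Fullwood \cite{Ful} obtains the mutual information from continuity, a grouping rule and a chain identity for certain triples. A second line of work assumes additivity on all independent products, together with subadditivity \cite{AFN} or with monotonicity under a class of channels \cite{MPST,RHT}. Neither approach covers $D^I$, which is not additive. Here the only identity assumed concerns copies of one and the same pair, and even that can be dropped by passing to the growth rate (Corollary~\ref{cor-limit}).

The proof has to overcome two obstacles. First, coding arguments make small errors, and nothing in the assumptions says that small errors are cheap. The R\'enyi terms show that in general they are not. We prove that they are cheap whenever the marginals are preserved exactly. Second, two pairs with the same marginals and the same mutual information are in general not isomorphic, even approximately and for large samples \cite{GK,MP}. We show that each of them can nevertheless be simulated by a \emph{chain} of copies of the other, with a negligible loss. Auxiliary vectors that are used many times, so that their cost disappears in the limit, occur in both parts. This idea is borrowed from catalysis in quantum information \cite{JP}. We also use random hashing \cite{ILL}, Marton's coupling \cite{Mar} and the asymptotic equivalence studied in \cite{MP}.

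Section~\ref{sec-def} gives the definitions, states the classification and shows that each assumption is needed. Section~\ref{sec-proof} contains the proof. Section~\ref{sec-pred} deals with normalized divergences and with the prediction framework.

\section{Extensive distances}\label{sec-def}

\subsection{Some notation}

As in \cite{CDR}, $\Gamma$ is the class of discrete random vectors with finite entropy. We write $\Gamma_0$ for the subclass of vectors with finitely many values. Values of probability zero are discarded. The probability space is enlarged whenever needed. In particular, two joint laws with a common marginal can be \emph{glued}, that is, realized together.

Concatenation is denoted by $XW$, a constant vector by $0$, and a string of $m$ independent fair bits by $U_m$. The pair $(X^n,Y^n)$ consists of $n$ independent copies of $(X,Y)$. We write $X\sim Y$ when each vector is a function of the other. A pair is \emph{balanced} if its two members have the same law.

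Logarithms are in base $2$, and $h$ is the binary entropy function. The entropy and the mutual information are denoted by $H$ and $I$, and
\[
D^E(X,Y)=H(X|Y)+H(Y|X),\qquad D^I(X,Y)=\max\big(H(X|Y),H(Y|X)\big).
\]
Put $\imath(X)=-\log p_X(X)$ and $\imath(X|Y)=-\log p_{X|Y}(X|Y)$. By the law of large numbers, $\imath(X^n)/n\to H(X)$ and $\imath(X^n|Y^n)/n\to H(X|Y)$ in $L^1$.

The \emph{R\'enyi profile} of $X$ is the sequence $R_X=(H_\alpha(X))_{\alpha=1,2,\dots}$, where $H_1=H$ and $H_\alpha(X)=\frac1{1-\alpha}\log\sum_x p_X(x)^\alpha$ for $\alpha\ge2$. Profiles add on independent vectors. The profile determines the law up to relabeling, because the power sums determine the largest probability, then its multiplicity, then the next probability, and so on. Finally we set
\[
\tau(X,Y)=\big(D^E(X,Y),\,R_X-R_Y\big).
\]

\subsection{Definition and examples}

A \emph{divergence} on $\Gamma$ or on $\Gamma_0$ assigns to each pair in the class a number $\Delta(X,Y)\in[0,\infty)$. This number depends only on the joint law $\pi$ of the pair, and is unchanged when $X$ or $Y$ is replaced by a vector equivalent to it for $\sim$. We also denote it by $\Delta(\pi)$. We keep the label of \cite{CDR} for the triangular inequality and continue their numbering.

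\begin{list}{}{}
\item \prop{6} $\Delta(X,Y)\le\Delta(X,Z)+\Delta(Z,Y)$.
\item \prop{12} $\Delta(X^n,Y^n)=n\,\Delta(X,Y)$ for all $n\ge1$.
\item \prop{13} $\Delta(XW,YW)\le\Delta(X,Y)$ whenever $W$ is independent of $(X,Y)$.
\end{list}

\begin{definition}
An \emph{extensive distance} is a divergence satisfying \prop{6}, \prop{12} and \prop{13}. It is not required to be symmetric or to separate non-equivalent vectors.
\end{definition}

We shall also consider a stronger form of \prop{13} and, on $\Gamma_0$ only, a weak form of continuity.

\begin{list}{}{}
\item \prop{13bis} $\Delta(XW,YW)\le\Delta(X,Y)$ for every $W$.
\item \prop{14} On each fixed finite alphabet, $\Delta(X,Y)\to0$ uniformly over balanced pairs as $\PP(X\ne Y)\to0$.
\end{list}

No uniformity in the alphabet is required in \prop{14}. It holds for every extensive distance that is a continuous function of the joint probabilities.

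The distances $D^E$ and $D^I$ are extensive, and so are $H(Y|X)$ and the distances $D^{S,\alpha}$, $\alpha\le\frac12$, of \cite{CDR}. All of them satisfy \prop{13bis}. Examples of another kind are
\[
|H_2(X)-H_2(Y)|\qquad\text{and}\qquad \Big(D^I(X,Y)^2+\big(H_2(X)-H_2(Y)\big)^2\Big)^{1/2}.
\]

\subsection{The classification}

In the next two theorems, $\Delta$ is either an arbitrary divergence on $\Gamma$, or a divergence on $\Gamma_0$ satisfying \prop{14}. In the first case there is no regularity assumption at all. In the second case the entropy appears nowhere in the assumptions, not even in the domain. Let $\Sigma$ be the set of values of $\tau$ on the class under consideration. It is closed under addition, since $\tau$ adds on independent pairs.

\begin{theorem}\label{thm-main}
The divergence $\Delta$ is an extensive distance if and only if
\[
\Delta(X,Y)=N\big(D^E(X,Y),\,R_X-R_Y\big),
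\]
where $N:\Sigma\to[0,\infty)$ is subadditive, is nondecreasing in its first argument, and satisfies $N(n\tau)=nN(\tau)$ for all integers $n\ge1$.

In particular, an extensive distance is determined by the two marginals and by $I(X,Y)$, and there is a constant $\gamma\ge0$ such that $\Delta(X,Y)=\gamma H(Y|X)$ for every balanced pair.
\end{theorem}

\begin{theorem}\label{thm-norm}
The divergence $\Delta$ satisfies \prop{6}, \prop{12} and \prop{13bis} if and only if
\[
\Delta(X,Y)=\nu\big(H(X|Y),H(Y|X)\big),
\]
where $\nu:[0,\infty)^2\to[0,\infty)$ is subadditive, positively homogeneous and nondecreasing in each argument. If in addition $\Delta$ is symmetric and $\Delta(U_1,0)=1$, then $D^I\le\Delta\le D^E$.
\end{theorem}

\begin{remark}
None of the assumptions of Theorem~\ref{thm-main} can be removed. Let $J(X,Y)$ be the entropy of the finest common function of $X$ and $Y$. It adds on independent pairs \cite{GK}. Each divergence below satisfies \prop{6}, \prop{12} and \prop{13}, apart from the one indicated.
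\begin{center}
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{|l|c|c|}
\hline
Divergence & Class & Missing property\\ \hline
$H(XY)-J(X,Y)$ & $\Gamma$ & \prop{6}\\ \hline
$\min_f\PP(Y\ne f(X))$ & $\Gamma$ & \prop{12}\\ \hline
$H(X)+H(Y)-J(X,Y)$ if $X\not\sim Y$, and $0$ otherwise & $\Gamma$ & \prop{13}\\ \hline
$\max_x\log\#\{y:p_{X,Y}(x,y)>0\}$ & $\Gamma_0$ & \prop{14}\\ \hline
\end{tabular}
\end{center}
For the third one, \prop{6} holds because its value on a non-equivalent pair lies between $\max(H(X),H(Y))$ and $H(X)+H(Y)$. Now take two pairs with uniform marginals on four values and with $I=1$. In the first, the vectors share one fair bit and have independent second bits. The second is the input and output of a quaternary symmetric channel. All four divergences distinguish these two pairs.
\end{remark}

\section{Proof of the classification}\label{sec-proof}

Until Proposition~\ref{prop-chain} inclusive, $\Delta$ is an extensive distance on $\Gamma$, or an extensive distance on $\Gamma_0$ satisfying \prop{14}. In the second case all the auxiliary vectors below have finitely many values. By \prop{12}, $\Delta(0,0)=0$, and so $\Delta(X,X)=0$. Put
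\[
\rho(X)=\Delta(X,X'),\qquad \beta(X)=\Delta(0,X)+\Delta(X,0),
\]
where $X'$ is an independent copy of $X$. Passing through an independent copy gives
\begin{equation}\label{eq-bal}
\Delta(X,Y)\le2\rho(X)\qquad\text{for every balanced pair.}
\end{equation}
If $K$ and $K'$ have the same law, $K$ is independent of $X$ and $K'$ is independent of $Y$, then \prop{6} and \prop{13} give
\begin{equation}\label{eq-beta}
|\Delta(X,Y)-\Delta(XK,YK')|\le\beta(K).
\end{equation}

\subsection{Around the property \prop{13}}

Our first aim is to show that an operation performed on an event of probability $p$ costs at most a fraction $p$ of its full price. We begin by improving \eqref{eq-beta}.

\begin{lemma}\label{lem-reg}
Let $K$ and $K'$ be as in \eqref{eq-beta}.

$(i)$ If $K$ is independent of the pair $(X,Y)$, then $\Delta(X,Y)\le\Delta(XK,YK')$. In particular, equality holds in \prop{13}, and $\rho(X)\le\rho(XK)$.

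$(ii)$ In all cases, $\Delta(X,Y)\le\Delta(XK,YK')+\rho(K)$.
\end{lemma}

\begin{proof}
$(i)$ Start from independent copies $X_1,\dots,X_n$ of $X$ and $K_0$ of $K$. For $i=1,\dots,n$, draw $(Y_i,K_i)$ from $(X_i,K_{i-1})$ according to the conditional law of $(Y,K')$ given $(X,K)$. Put
\[
S_i=Y_1\cdots Y_i\,X_{i+1}\cdots X_n\,K_i .
\]
By induction the components of $S_i$ are independent. Hence $(S_{i-1},S_i)$ is a copy of $(XK,YK')$ with an independent vector appended. Since $K$ is independent of $(X,Y)$, the conditional law of $Y_i$ given everything drawn before it is $p_{Y|X}(\cdot|X_i)$. So the $(X_i,Y_i)$ are independent copies of $(X,Y)$, and
\[
n\Delta(X,Y)\le\beta(K)+\Delta(S_0,S_n)\le\beta(K)+n\Delta(XK,YK').
\]
Let $n\to\infty$.

$(ii)$ Let $K''$ be a copy of $K$ independent of everything else. By $(i)$, $\Delta(X,Y)\le\Delta(XK'',YK')$. By \prop{13}, $\Delta(XK'',XK)\le\rho(K)$.
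\end{proof}

Let $X,X'$ be independent copies, and let $E$ be an event of probability $q$ independent of them. Let $X^E$ equal $X'$ on $E$ and $X$ off $E$. Let $X_{[q]}$ equal $X$ on $E$ and a new symbol off $E$, and define $X'_{[q]}$ likewise, with the same event. Finally put
\[
\theta_X(q)=\limsup_{n\to\infty}\frac1n\,\Delta\big(X^n,(X^n)^E\big).
\]
Here one event $E$ governs all the $n$ coordinates.

\begin{lemma}\label{lem-theta}
$(i)$ If $(K,\mathbf 1_E)$ is independent of $(X,X')$, then $\theta_X(q)\le\Delta(XK,X^EK)$.

$(ii)$ For every integer $k\ge1$, $\rho(X)\le k\,\theta_X(1/k)$.

$(iii)$ $\theta_X(q)\le\Delta(X_{[q]},X'_{[q]})$.
\end{lemma}

\begin{proof}
$(i)$ Append $K$ and replace $X_i$ by $X_i^E$, one coordinate at a time. At step $i$ the other coordinates are independent of $(X_i,X_i',K,\mathbf 1_E)$. The total cost is therefore at most $\beta(K)+n\Delta(XK,X^EK)$.

$(ii)$ Take a partition into $k$ events of probability $1/k$, independent of $(X^n,X'^n)$. Replace $X^n$ by $X'^n$ on one event after another. Each step has the law of $(X^n,(X^n)^E)$ with $q=1/k$.

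$(iii)$ Take a third independent copy $X''$ and apply $(i)$ with $K=X''_{[q]}$. Let $W$ equal $X''$ on $E$ and $X$ off $E$. Then $XK\sim X_{[q]}W$ and $X^EK\sim X'_{[q]}W$, and $W$ is independent of $(X_{[q]},X'_{[q]})$.
\end{proof}

\begin{lemma}\label{lem-auto}
For every $X$, $\theta_X(q)\to0$ as $q\to0$. If the class is $\Gamma$, there is moreover a constant $C$ such that $\rho(X)\le CH(X)$ for all $X$.
\end{lemma}

\begin{proof}
On $\Gamma_0$ the assertion follows from Lemma~\ref{lem-theta}$(iii)$ and \prop{14}. On $\Gamma$, we claim that there are $\varepsilon_0>0$ and $C_0$ such that $\rho(X)\le C_0H(X)$ whenever $H(X)\le\varepsilon_0$. Otherwise there are vectors $X_k$, $k\ge1$, with $0<H(X_k)\le2^{-k}$ and $\rho(X_k)>4^kH(X_k)$. Replacing $X_k$ by several copies of itself, we may also assume that $H(X_k)\ge2^{-k-1}$, so that $\rho(X_k)\ge2^{k-1}$. Take the $X_k$ independent. Each $X_k$ differs from its most likely value with probability at most $1-2^{-H(X_k)}\le2^{-k}$. By the Borel--Cantelli lemma the whole sequence $Z=(X_k)_{k\ge1}$ is discrete, and its entropy is at most $1$. Lemma~\ref{lem-reg} gives $\rho(Z)\ge2^{k-1}$ for all $k$. This contradicts the finiteness of $\Delta$ and proves the claim.

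Now $H(X_{[q]})=h(q)+qH(X)$. As soon as this is at most $\varepsilon_0$, Lemma~\ref{lem-theta}$(iii)$ and \eqref{eq-bal} give
\[
\theta_X(q)\le2C_0\big(h(q)+qH(X)\big).
\]
This proves the first assertion. Apply the same bound to $X^n$ with $q=n^{-2}$. For large $n$, Lemma~\ref{lem-theta}$(ii)$ yields $n\rho(X)\le2C_0(\log(en^2)+nH(X))$. So we may take $C=2C_0$.
\end{proof}

A balanced pair is \emph{block-diagonal} for a partition $(A_j)$ of its set of values if its two members almost surely lie in the same block. We then write $p_j$ for the probability of $A_j$ and $\pi_j$ for the conditional law of the pair in $A_j$. Each $\pi_j$ is balanced.

\begin{lemma}\label{lem-control}
Let $(X,Y)$ be block-diagonal and let $(V,V')$ be balanced. Assume that each $\pi_j$ either is carried by the diagonal, or is the law of $(\phi_j(V),\phi_j(V'))$ for an injective map $\phi_j$. Then $\Delta(X,Y)\le\Delta(V,V')$.
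\end{lemma}

\begin{proof}
Put $\sigma(x,v)=(\phi_j(v),\phi_j^{-1}(x))$ if $x$ lies in a block $A_j$ of the second kind, and $\sigma(x,v)=(x,v)$ otherwise. This is an involution. Let $Z$ be a copy of $X$ independent of $(V,V')$, and set $(\tilde X,K)=\sigma(Z,V)$ and $(\tilde Y,K')=\sigma(Z,V')$. Conditioning on the block of $Z$ shows that $(\tilde X,\tilde Y)$ has the law of $(X,Y)$. It also shows that each of $K$, $K'$ has the law of $V$ and is independent of $(\tilde X,\tilde Y)$. By Lemma~\ref{lem-reg}$(i)$,
\[
\Delta(X,Y)\le\Delta(\tilde XK,\tilde YK')=\Delta(ZV,ZV')\le\Delta(V,V').\qedhere
\]
\end{proof}

\begin{proposition}\label{prop-block}
If $(X,Y)$ is block-diagonal with finitely many blocks, then
\[
\Delta(X,Y)\le\sum_jp_j\,\Delta(\pi_j).
\]
\end{proposition}

\begin{proof}
Replacing $X$ by $Y$ in one block after another gives a chain of vectors with the same law. We may thus assume that $X=Y$ outside a single block $A$, with probability $p<1$ and conditional law $\pi$. Fix $\varepsilon>0$ with $p+2\varepsilon<1$. Call a coordinate of a sequence \emph{marked} if it lies in $A$.

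Let $S_i$ be obtained from $X^n$ by replacing its first $i$ marked coordinates (all of them if there are fewer) by the corresponding coordinates of $Y^n$. Each $S_i$ has the law of $X^n$. Lemma~\ref{lem-control} applies to $(S_{i-1},S_i)$, the blocks being obtained by letting the $i$-th marked coordinate range over $A$. With $r=\lceil(p+2\varepsilon)n\rceil$, $S=S_r$ and $T=Y^n$, we get
\begin{equation}\label{eq-block}
n\Delta(X,Y)\le r\Delta(\pi)+\Delta(S,T).
\end{equation}
The vectors $S$ and $T$ are equal unless both lie in the set $O$ of sequences with more than $r$ marked coordinates. We shall move $O$ into a rare event that involves only a bounded number of coordinates.

Let $B$ be an independent fair bit. Let $M=T$ if $B=1$ and $M=S$ if $B=0$. Then
\[
\Delta(S,T)=\Delta(SB,TB)\le\Delta(SB,MB)+\Delta(MB,TB).
\]
Consider either of the last two pairs. Both of its members have the law of $X^nB$, and for some $b\in\{0,1\}$ they are equal unless both lie in $O\times\{b\}$.

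Fix an integer $m\ge1/(2\varepsilon^2)$ and let $n>m$. Let $F$ be the set of sequences with at least $(p+\varepsilon)m$ marked coordinates among the first $m$. By Chebyshev's inequality, $q_m=\PP(X^n\in F)\le1/(4m\varepsilon^2)$. Consider an orbit $\mathcal O\subset O$ under permutations of the coordinates. It is finite and its elements are equally likely. For a uniform element of $\mathcal O$, the number of marked coordinates among the first $m$ is hypergeometric, with mean at least $(p+2\varepsilon)m$ and variance at most $m/4$. So at least half of $\mathcal O$ lies in $F$. Working orbit by orbit, we obtain a bijection that preserves the law of $X^nB$ and maps $O\times\{b\}$ into $F\times\{0,1\}$.

Apply this bijection to both members of the pair. Write the result as $(K\tilde S,K'\tilde T)$, where $K$ and $K'$ consist of the first $m$ coordinates and the bit. The two members lie in $F\times\{0,1\}$ on the same event $E$, of probability $q_m$, and they are equal off $E$. This event is determined by $K$, so it is independent of $\tilde S$. It is also determined by $K'$, so it is independent of $\tilde T$. Let $Z$ be a new independent copy of $X^{n-m}$ on $E$, and let $Z=\tilde S$ off $E$. Both $(\tilde S,Z)$ and $(Z,\tilde T)$ have the law of $(X^{n-m},(X^{n-m})^E)$. By \eqref{eq-beta},
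\[
\Delta(K\tilde S,K'\tilde T)\le\beta(K)+2\Delta\big(X^{n-m},(X^{n-m})^E\big),
\]
and $\beta(K)$ does not depend on $n$.

Dividing \eqref{eq-block} by $n$ and letting $n\to\infty$ gives $\Delta(X,Y)\le(p+2\varepsilon)\Delta(\pi)+4\theta_X(q_m)$. Let $m\to\infty$, using Lemma~\ref{lem-auto}, and then let $\varepsilon\to0$.
\end{proof}

\subsection{Around the property \prop{3}}

The quantitative form \prop{3bis} of property \prop{3} in \cite{CDR} asks that a divergence be comparable with $D^I$. We now prove that the upper bound holds automatically for balanced pairs. We first extend the last assertion of Lemma~\ref{lem-auto} to $\Gamma_0$.

\begin{lemma}\label{lem-rho}
In both classes, there is a constant $C$ such that $\rho(X)\le CH(X)$ for all $X$.
\end{lemma}

\begin{proof}
Only $\Gamma_0$ remains to be treated. The plan is to erase a codeword for $X$ letter by letter, by operations on blocks of three values.

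\emph{Small blocks.} By \prop{14}, for each $\varepsilon>0$ there is $t_\varepsilon>0$ such that $\Delta(S,T)\le\varepsilon$ for all balanced pairs on three values with $\PP(S\ne T)\le t_\varepsilon$. Splitting into $\kappa=\lceil1/t_1\rceil$ steps as in Lemma~\ref{lem-theta}$(ii)$ shows that $\Delta\le\kappa$ for all balanced pairs on three values. The function $\omega(t)=\inf_{\varepsilon>0}(\varepsilon+\kappa t/t_\varepsilon)$ is concave and nondecreasing, and tends to $0$ at $0$. By Proposition~\ref{prop-block} and Jensen's inequality,
\begin{equation}\label{eq-omega}
\Delta(S,T)\le\omega\big(\PP(S\ne T)\big)
\end{equation}
for every block-diagonal pair whose blocks have at most three elements.

\emph{A register.} Let $X$ be nonconstant. Choose a binary prefix code $c$ with lengths $\ell(x)=\lceil-\log p_X(x)\rceil$, and put $r=\max\ell$. Let $K$ be independent of $X$ and consist of a word with fair letters, whose length is uniform on $\{0,\dots,3r-1\}$, and of one more fair bit. Let $\Pi$ be the law of $XK$. Say that a value $(x,w,b)$ has \emph{level} $j=\ell(x)+|w|$. Its probability is at least $2^{-j}/(6r)$. For $r\le j<3r$ there are $2\sum_x2^{j-\ell(x)}\ge2^j$ values of level $j$. So the map $c(x)w\mapsto(x,w,0)$ extends to an injection from the words of length $j$ into the values of level $j$. We identify each word $u$ such that $r\le|u|<3r$ with its image, so that $\Pi(u)\ge2^{-|u|}/(6r)$.

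\emph{A path.} Let $V$ be a word with fair letters, independent of $X$, whose length is uniform on $\{r,\dots,2r-1\}$. For $0\le i\le r$, let $V_i$ be the word $c(X)V$ with its first $\min(i,\ell(X))$ letters erased. Thus $V_r=V$. The prefix property gives $\PP(V_0=u)\le2\cdot2^{-|u|}/r$, and hence
\[
\PP(V_i=u)\le\PP(V=u)+\sum_{|s|=i}\PP(V_0=su)\le\frac{3\cdot2^{-|u|}}r\le18\,\Pi(u).
\]
Between $V_{i-1}$ and $V_i$, insert the word equal to $V_i$ if $|V_i|$ is even and to $V_{i-1}$ otherwise. We obtain a path $W_0,\dots,W_{2r}$ whose marginal laws satisfy $\mu_t\le36\,\Pi$. Step $t$ moves with probability at most $\PP(\ell(X)\ge\lceil t/2\rceil)$. It moves only inside the disjoint sets $\{u,0u,1u\}$, where $|u|$ has a fixed parity.

\emph{Completion of the path.} Let $\lambda_t$ be the law of $(W_{t-1},W_t)$, let $\lambda_t^{\top}$ be its transpose, and let $\eta=1/72$. The law
\[
\pi_t=\eta(\lambda_t+\lambda_t^{\top})+\operatorname{diag}(\Pi-\eta\mu_{t-1}-\eta\mu_t)
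\]
is symmetric, has marginals $\Pi$, and is covered by \eqref{eq-omega}. The nonnegative measures $\pi_t-\eta\lambda_t$ have marginals $\Pi-\eta\mu_{t-1}$ and $\Pi-\eta\mu_t$. They can therefore be glued into a measure of mass $1-\eta$ on paths. Adding $\eta$ times the law of $(W_t)$, we obtain a random path $T_0,\dots,T_{2r}$ whose steps have laws $\pi_t$. It comes with an event $E$ of probability $\eta$, given which it is distributed as $(W_t)$.

Write $T_0=XK$. Given $E$, the vector $X$ has its usual law and is independent of $(K,T_{2r})$. Since $X$ and $K$ are also independent unconditionally, $X$ is independent of $(K,\mathbf 1_E)$. Moreover $(X^EK,T_{2r})$ has the same law as $(T_0,T_{2r})$. Lemma~\ref{lem-theta} and \eqref{eq-omega} now give
\[
\rho(X)\le72\,\Delta(XK,X^EK)\le144\sum_{t=1}^{2r}\Delta(\pi_t)\le288\sum_{i=1}^r\omega\big(\PP(\ell(X)\ge i)\big).
\]
Apply this to $X^n$. Then $r=O(n)$, and the terms with $i>n(H(X)+\varepsilon)$ tend to $0$ uniformly. Dividing by $n$ yields $\rho(X)\le288\,\omega(1)H(X)$.
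\end{proof}

Proposition~\ref{prop-block}, \eqref{eq-bal} and Lemma~\ref{lem-rho} show that
\begin{equation}\label{eq-common}
\Delta(X,Y)\le2C\,H(X|f(X))\qquad\text{if $(X,Y)$ is balanced and $f(X)=f(Y)$ a.s.}
\end{equation}
When $f$ takes infinitely many values, merge all but the first $m$ of them and let $m\to\infty$. The next lemma allows $f(X)$ and $f(Y)$ to differ with small probability.

\begin{lemma}\label{lem-fano}
Let $S_n$ and $T_n$ both have the law of $X^n$. Assume that there are maps $f_n$ such that $H(S_n|f_n(S_n))=o(n)$ and $\PP(f_n(S_n)\ne f_n(T_n))\to0$. Then $\Delta(S_n,T_n)=o(n)$.
\end{lemma}

\begin{proof}
First consider any balanced pair $(S,T)$ with $\PP(S\neq T)>0$. Put
\[
k(x)=\lfloor-\log\PP(T\ne S|S=x)\rfloor\in\{0,1,\dots,\infty\}.
\]
Enlarge $\{S\ne T\}$ to an event $E$ with $\PP(E|S=x)=2^{-k(x)}$. Then $\PP(E)\le2\PP(S\ne T)$. Since $S=T$ off $E$, we also have $\PP(E|T=x)=2^{-k(x)}$.

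Let $k^*$ be the supremum of the finite values of $k(x)$. Let $\lambda$ be the law of $\min(G,k^*)$, where $\PP(G\ge k)=2^{-k}$ for all integers $k\ge0$. Its entropy is at most $2$. Off $E$, draw $K=K'$ from $\lambda$ conditioned to be less than $k(S)$. On $E$, draw $K$ and $K'$ from $\lambda$ conditioned to be at least $k(S)$ and at least $k(T)$ respectively. Both $SK$ and $TK'$ have the product law $p_S\otimes\lambda$. They are equal off $E$, and each of them lies in $\{(x,k):k\ge k(x)\}$ exactly on $E$. Apply Lemma~\ref{lem-reg}$(ii)$, and then \eqref{eq-common} with the map that collapses this set to a point:
\[
\Delta(S,T)\le2C+2C\,\PP(E)H(SK|E)\le6C+2C\,\EE[\imath(S)\mathbf 1_E].
\]
Here $H(SK|E)$ is the entropy of the conditional law given $E$. The variables $\imath(X^n)/n$ are uniformly integrable, so this proves the lemma when $f_n$ is the identity.

In general, draw $\tilde S_n$ and $\tilde T_n$ from the law of $X^n$ conditioned on $f_n$ taking the value $f_n(S_n)$ and the value $f_n(T_n)$ respectively. Take them equal when these two values agree. The distances $\Delta(S_n,\tilde S_n)$ and $\Delta(\tilde T_n,T_n)$ are $o(n)$ by \eqref{eq-common}, and $\Delta(\tilde S_n,\tilde T_n)=o(n)$ by the first case.
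\end{proof}

\begin{proposition}\label{prop-lip}
For every balanced pair, $\Delta(X,Y)\le\beta(U_1)\,H(Y|X)$.
\end{proposition}

\begin{proof}
\emph{Uniform marginals.} Let $X$ be uniform on a finite set. The transition matrix $\Lambda$ from $X^n$ to $Y^n$ is doubly stochastic. Let $m=\lceil n(H(Y|X)+\varepsilon)\rceil$. The entries of the integer matrix $\lfloor2^m\Lambda\rfloor$ can be increased until all its row and column sums equal $2^m$. By K\"onig's theorem, the result is the sum of the matrices of $2^m$ permutations $\sigma_k$. Let $K$ be uniform on the $2^m$ indices and independent of $X^n$, and put $Z=\sigma_K(X^n)$. Then $K$ is independent of $Z$ and $X^nK\sim ZK$. So \eqref{eq-beta} gives $\Delta(X^n,Z)\le m\beta(U_1)$.

The transition matrix from $X^n$ to $Z$ is entrywise at least $\Lambda-2^{-m}$. Hence $Z$ and $Y^n$ can be coupled, given $X^n$, so that
\[
\PP(Z\ne Y^n)\le\EE\min\big(1,2^{\imath(Y^n|X^n)-m}\big)\longrightarrow0.
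\]
By Lemma~\ref{lem-fano}, $n\Delta(X,Y)\le m\beta(U_1)+o(n)$. Let $n\to\infty$ and then $\varepsilon\to0$.

\emph{General marginals.} Assume $H(X)>0$, and let $\mathcal O_n$ be the orbit of $X^n$ under permutations of the coordinates. It is determined by the numbers of occurrences of the values $x$. Therefore
\[
H(\mathcal O_n)\le\sum_x\min\big(\log(n+1),\,n\,h(p_X(x))\big)=o(n),
\]
by dominated convergence. Since $\log|\mathcal O_n|=\imath(X^n)-\imath(\mathcal O_n)$, there are integers $m=nH(X)-o(n)$ such that $2^m/|\mathcal O_n|\to0$ in probability. Cut each orbit into as many \emph{full cells} of $2^m$ sequences as possible, and make each remaining sequence a cell by itself. The probability $e_n$ that $X^n$ is not in a full cell tends to $0$.

Let $L$ be the cell of $X^n$. Let $V\in\{0,1\}^m$ be the position of $X^n$ in $L$ if this cell is full, and a new uniform string otherwise. Then $V$ is uniform and independent of $L$, and $X^n=\phi(L,V)$ for a fixed map $\phi$. We have
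\[
H(L)=nH(X)-(1-e_n)m=o(n),\qquad D^E(X^n,V)\le H(L)+e_nm=o(n).
\]
In the same way, write $Y^n=\phi(L',V')$. Let $L''$ be a copy of $L$ independent of everything else, and put $S=\phi(L'',V)$ and $T=\phi(L'',V')$. Both have the law of $X^n$.

Let $f_n$ give the position in a full cell, and let it be constant on the other cells. Then $H(X^n|f_n(X^n))\le H(L)$ and $\PP(f_n(X^n)\ne f_n(S))\le2e_n$. Lemma~\ref{lem-fano} gives $\Delta(X^n,S)=o(n)$, and similarly $\Delta(T,Y^n)=o(n)$. Finally, by Lemma~\ref{lem-control} and the uniform case,
\[
\Delta(S,T)\le\Delta(V,V')\le\beta(U_1)H(V'|V)\le n\beta(U_1)H(Y|X)+o(n).\qedhere
\]
\end{proof}

\subsection{Around the triangular inequality}

We now work with sequences $S=(S_n)$ of random vectors, and usually omit the index $n$. Write $S\approx T$ if $D^E(S_n,T_n)=o(n)$. This is an equivalence relation, compatible with concatenation. A \emph{uniform string of rate $s$} is a sequence whose $n$-th term consists of $ns+O(1)$ independent fair bits. The following lemma does not involve $\Delta$.

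\begin{lemma}\label{lem-normal}
Put $a=H(X|Y)$, $b=H(Y|X)$ and $I=I(X,Y)$. There are binary strings $A,B,G,G'$, of lengths $\lfloor na\rfloor,\lfloor nb\rfloor,\lfloor nI\rfloor,\lfloor nI\rfloor$, such that $ABG$ and $ABG'$ are both uniform and
\[
AG\approx X^n,\qquad BG'\approx Y^n,\qquad ABG\approx ABG'.
\]
\end{lemma}

\begin{proof}
Let $\phi$ be a uniformly random map from the values of a vector $S$ to $\{0,1\}^m$. For any vector $T$, Jensen's inequality gives
\[
\EE_\phi\,H(\phi(S)|T)\ge-\EE\log\big(p_{S|T}(S|T)+2^{-m}\big)\ge\EE\min\big(m,\imath(S|T)\big)-1 .
\]
Take $S=X^n$ and $m=\lfloor na\rfloor+\lfloor nI\rfloor$. Use the inequality for the whole output with $T=0$, and for its first $\lfloor na\rfloor$ bits with $T=Y^n$. In both cases the difference between length and entropy is nonnegative and has mean $o(n)$. So there is a function $A_0G_0$ of $X^n$ with
\[
H(A_0G_0)=nH(X)-o(n),\qquad H(A_0|Y^n)=na-o(n).
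\]
In particular $A_0G_0\approx X^n$. Symmetrically, there is a function $B_0G_0'$ of $Y^n$ with $B_0G_0'\approx Y^n$ and $H(B_0|X^n)=nb-o(n)$. It follows that
\[
H(A_0B_0G_0)\ge H(A_0G_0)+H(B_0|X^n)=nH(XY)-o(n).
\]
Thus $A_0B_0G_0\approx X^nY^n$, and the entropy of this string is within $o(n)$ of its length. The same holds for $A_0B_0G_0'$.

It remains to make the strings exactly uniform. Let $V$ have $m=O(n)$ bits, with $H(V|T)=m-o(n)$. Following \cite{Mar}, generate $V$ and $\tilde V$ bit by bit given $T$, coupling the next bit of $V$ maximally with a fair bit. Then $\tilde V$ is uniform and independent of $T$. By the inequalities of Pinsker and Cauchy--Schwarz, the expected number of disagreements is at most $\sqrt{m(m-H(V|T))}=o(n)$. By concavity of $h$, the pattern of disagreements has entropy $o(n)$. So corresponding substrings of $V$ and $\tilde V$ are equivalent for $\approx$.

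Apply this to $V=A_0B_0G_0$ and $T=0$ to obtain $ABG$. Since $AB\approx A_0B_0$, we have $H(G_0'|AB)=nI-o(n)$. Apply it again to $V=G_0'$ and $T=AB$ to obtain $G'$.
\end{proof}

In general one cannot arrange that $G=G'$; this is the obstruction found in \cite{GK}. We shall prove that $\Delta$ behaves as if one could.

Laws are now taken up to relabeling, and juxtaposition denotes their product. Let $S$ be a uniform string and let $\mu$ be a law in our class whose entropy is the rate of $S$. By Lemma~\ref{lem-normal} and gluing, there is a sequence $S^\mu\approx S$ whose $n$-th term has law $\mu^n$. For jointly distributed uniform strings $S$ and $T$ of rates $H(\mu)$ and $H(\mu')$, define
\[
[S,T]_{\mu,\mu'}=\limsup_{n\to\infty}\frac1n\,\Delta\big(S_n^\mu,T_n^{\mu'}\big).
\]
Two choices of $(S^\mu,T^{\mu'})$ can be glued along $(S,T)$. The two versions of $S^\mu$ then form a balanced pair with $D^E=o(n)$. By Proposition~\ref{prop-lip} they are at distance $o(n)$ in both directions, and the same holds for $T^{\mu'}$. So the bracket does not depend on the choices. It depends only on $\mu$, $\mu'$ and the laws of the pairs $(S_n,T_n)$, and it is unchanged when $S$ or $T$ is replaced by an equivalent uniform string.

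The bracket inherits the triangular inequality. If $W$ is a uniform string of rate $H(\lambda)$ independent of $(S,T)$, then
\[
[SW,TW]_{\mu\lambda,\mu'\lambda}=[S,T]_{\mu,\mu'},\qquad [S^k,T^k]_{\mu^k,\mu'^k}=k\,[S,T]_{\mu,\mu'}.
\]
As in \eqref{eq-beta}, appending an independent uniform string of rate $H(\lambda)$ at the start of a chain and removing one at its end cost together at most $\beta(\lambda)$.

\begin{proposition}\label{prop-chain}
Let $P$ and $Q$ be the laws of $X$ and $Y$. With the notation of Lemma~\ref{lem-normal},
\[
\Delta(X,Y)=[AG,BG]_{P,Q}.
\]
In particular, $\Delta(X,Y)$ depends only on $P$, $Q$ and $I(X,Y)$.
\end{proposition}

\begin{proof}
Put $\Phi=[AG,BG]_{P,Q}$. The strings $A,B,G$ are independent and uniform, so $\Phi$ depends only on $P$, $Q$ and $I$. On the other hand $\Delta(X,Y)=[AG,BG']_{P,Q}$, because $X^n$ and $Y^n$ are possible choices in the definition of this bracket. We prove the two inequalities by two chains of length $k$.

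\emph{Upper bound.} Take independent copies $(A_i,B_i,G_i,G_i')$, $1\le i\le k+1$, and a law $\lambda$ with finite support and entropy $b$. For $0\le j\le k$, consider the uniform string
\[
S_j=(B_iG_i')_{i\le j}\ \,B_{j+1}\ \,(A_iG_i)_{j<i\le k},
\]
and attach to it the law $Q^jP^{k-j}\lambda$, whose entropy is its rate. Step $j$ forgets a part of copy $j$ while it acquires a part of copy $j+1$. To compute its cost, put
\[
W_j=(B_iG_i')_{i<j}\ \,B_j\ \,(A_iG_i)_{j<i\le k},
\]
with the law $Q^{j-1}P^{k-j}\lambda$ attached. Since $W_j$ contains $B_j$, and $A_jB_jG_j\approx A_jB_jG_j'$, we have
\[
S_{j-1}\approx A_jG_j'\,W_j,\qquad S_j\sim B_{j+1}G_j'\,W_j .
\]
The string $A_jB_{j+1}G_j'W_j$ is uniform. Hence the bracket of $S_{j-1}$ and $S_j$ equals $\Phi$. Removing $B_1$ from $S_0$ and $B_{k+1}$ from $S_k$ leaves $k$ independent copies of $(AG,BG')$. Therefore
\[
k\,\Delta(X,Y)\le k\,\Phi+\beta(\lambda).
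\]

\emph{Lower bound.} Now let $\lambda$ have entropy $I$. Start from independent uniform strings $A_1,\dots,A_k$ of length $\lfloor na\rfloor$ and $F_1,\dots,F_k,G_0$ of length $\lfloor nI\rfloor$. For $j=1,\dots,k$, draw $B_jG_j$ from $A_jG_{j-1}$ according to the conditional law of $BG'$ given $AG$. Put
\[
S_j=(B_iF_i)_{i\le j}\ \,(A_iF_i)_{j<i\le k}\ \,G_j,
\]
again with the law $Q^jP^{k-j}\lambda$ attached. By induction $S_j$ is uniform, and $(S_{j-1},S_j)$ is a copy of $(AG,BG')$ with an independent uniform string appended. The rate of that string is the entropy of $Q^{j-1}P^{k-j}\lambda$. So each step has bracket $\Delta(X,Y)$.

Since $B$ is independent of $AG$, each $B_j$ is uniform and independent of everything drawn before it. Hence all the strings $A_i,B_i,F_i$ are independent. Removing $G_0$ from $S_0$ and $G_k$ from $S_k$ leaves $k$ independent copies of $(AG,BG)$. Therefore
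\[
k\,\Phi\le k\,\Delta(X,Y)+\beta(\lambda).
\]
In both bounds $\lambda$ does not depend on $k$. Let $k\to\infty$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm-main}]
Let $\Delta$ be an extensive distance and suppose that $\tau(X,Y)=\tau(X',Y')$. Append an independent copy of $X'$ to both members of the first pair, and an independent copy of $X$ to both members of the second. This changes neither $\Delta$ nor $D^E$. Since $R_Y+R_{X'}=R_{Y'}+R_X$, the two new pairs have the same marginals up to relabeling. They have the same $D^E$, hence the same mutual information. By Proposition~\ref{prop-chain}, $\Delta(X,Y)=\Delta(X',Y')$. Thus $\Delta=N\circ\tau$ for some $N$.

Homogeneity of $N$ is \prop{12}. For independent pairs, passing through $YX'$ gives
\begin{equation}\label{eq-sub}
\Delta(XX',YY')\le\Delta(X,Y)+\Delta(X',Y'),
\end{equation}
so $N$ is subadditive. Next, let $K$ and $K'$ be independent copies of a vector of entropy $t/2$, independent of $(X,Y)$. Then $\tau(XK,YK')=\tau(X,Y)+(t,0)$, and Lemma~\ref{lem-reg}$(i)$ shows that $N$ is nondecreasing in its first argument. The function $d\mapsto N(d,0)$ on $[0,\infty)$ is monotone and homogeneous for rational factors, hence linear. This gives the formula for balanced pairs, with $\gamma=\rho(U_1)$.

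Conversely, let $\Delta=N\circ\tau$ with $N$ as in the statement. Properties \prop{12} and \prop{13} are clear. The triangular inequality for $D^E$ gives $\tau(X,Z)+\tau(Z,Y)=\tau(X,Y)+(t,0)$ with $t\ge0$, and \prop{6} follows.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm-norm}]
Assume the three properties, so that Theorem~\ref{thm-main} applies. For any pair $(S,T)$, let $K$ be the rank of $T$ when its values are listed by decreasing conditional probability given $S$. Then $SK\sim ST$ and $\log K\le\imath(T|S)$. Since $\sum_k1/(k(k+1))=1$, we get $H(K)\le\EE\log(K(K+1))\le2H(T|S)+1$. Let $K'$ be a copy of $K$ independent of $(S,T)$. Property \prop{13bis} with $W=SK'$ gives
\[
\Delta(S,ST)=\Delta(SK',SKK')\le\Delta(K',K)=\gamma H(K).
\]
The same bound holds for $\Delta(ST,S)$. Exchanging $S$ and $T$ and passing through $ST$, we obtain
\begin{equation}\label{eq-all}
\Delta(S,T)\le2\gamma\big(D^E(S,T)+1\big).
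\end{equation}

Take two pairs with the same conditional entropies, and let $(d,v)$ and $(d,v')$ be their values of $\tau$. Then $v-v'=R_Z-R_{Z'}$ for some $Z,Z'$ with $H(Z)=H(Z')$. By Lemma~\ref{lem-normal} and gluing, $Z^n$ and $Z'^n$ can be coupled at entropy distance $d_n=o(n)$. By \eqref{eq-all},
\[
nN(d,v)\le N(nd+d_n,nv)\le nN(d,v')+N\big(d_n,n(v-v')\big)=nN(d,v')+o(n).
\]
Exchanging the two pairs, we conclude that $N(d,v)=N(d,v')$.

So $\Delta=\nu(H(X|Y),H(Y|X))$, where $\nu$ is subadditive and homogeneous for rational factors. For independent $X_1,X_2,Y$, property \prop{13bis} gives $\Delta(X_1X_2,YX_2)\le\Delta(X_1X_2,Y)$. Hence $\nu$ is nondecreasing in its first argument, and similarly in its second. It is therefore positively homogeneous.

The converse follows from $H(X|Y)\le H(X|Z)+H(Z|Y)$ and $H(XW|YW)\le H(X|Y)$. Finally, if $\nu(1,0)=\nu(0,1)=1$, monotonicity and subadditivity give $\max(a,b)\le\nu(a,b)\le a+b$.
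\end{proof}

For a distance that is not proportional to the sample size, the theorems describe its growth rate.

\begin{corollary}\label{cor-limit}
Let $\Delta$ be a divergence satisfying \prop{6} and \prop{13}, and also \prop{14} if the class is $\Gamma_0$. Then $\lim_n\frac1n\Delta(X^n,Y^n)$ exists and has the form given in Theorem~\ref{thm-main}. If \prop{13bis} holds, it has the form given in Theorem~\ref{thm-norm}.
\end{corollary}

\begin{proof}
Inequality \eqref{eq-sub} uses only \prop{6} and \prop{13}. By Fekete's lemma the limit exists and is at most $\Delta(X,Y)$. It satisfies \prop{12} and inherits the other properties.
\end{proof}

\begin{remark}
The concept of information divergence in \cite{CDR} is meant to cover continuous vectors too. No useful extensive distance can do so. Suppose that $\Delta$ is a finite extensive distance on all random vectors, and let $V$ be uniform on $[0,1]$. The proof of Lemma~\ref{lem-reg}$(i)$ does not use discreteness, and $V\sim U_nV'$ with $V'$ independent of $U_n$. So $n\gamma\le\rho(V)$ for all $n$, and $\gamma=0$. Then $N$ is constant in its first argument, which means that on $\Gamma$ the distance depends only on the marginals.
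\end{remark}

\section{Normalized versions and prediction framework}\label{sec-pred}

In this section the class is $\Gamma$.

\subsection{Normalized divergences}

A normalized divergence $\delta$ such as $d^E$ or $d^I$ is \emph{scale-free}, in the sense that $\delta(X^n,Y^n)=\delta(X,Y)$. Redundancy is detected through its small values. These are obtained in particular when a long independent string $U_t$ is appended to both vectors, and for $d^E$ and $d^I$ they are then of order $1/t$. Whatever the formula for $\delta$, the leading coefficient is given by Theorem~\ref{thm-main}.

\begin{corollary}
Let $\delta$ be a scale-free divergence satisfying \prop{6} and \prop{13}. Then
\[
\Delta(X,Y)=\lim_{t\to\infty}t\,\delta(XU_t,YU_t)
\]
exists in $[0,\infty]$. If it is finite for all pairs, it is an extensive distance, and so depends only on the marginals and on the mutual information.
\end{corollary}

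\begin{proof}
The sequence $g(t)=\delta(XU_t,YU_t)$ is nonincreasing. Changing one copy at a time gives $g(t)=\delta(X^kU_{kt},Y^kU_{kt})\le k\,g(kt)$. With $k=\lceil s/t\rceil$ we get $s\,g(s)\ge s\,g(kt)\ge\frac{s}{kt}\,t\,g(t)$. Hence $s\,g(s)$ converges to $\sup_tt\,g(t)$. Properties \prop{6} and \prop{13} pass to the limit. Property \prop{12} follows from $\delta(X^nU_{nt},Y^nU_{nt})=g(t)$.
\end{proof}

A normalized information-based divergence (NIB-divergence) in the sense of \cite{CDR} is a ratio $\delta=\Delta/(\Delta+I)$, with $0/0=0$. Here $\Delta$ is a symmetric divergence that vanishes exactly on equivalent pairs, and $\Delta+I$ is the complexity term. Sufficient conditions for $\delta$ to be a metric are given in \cite[Section~3.3]{CDR}, and related families for finite sets are studied in \cite{Kjo}. We obtain a necessary and sufficient condition, without assuming that the complexity term is a function of entropies.

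\begin{corollary}
Let $\delta=\Delta/(\Delta+I)$ be a NIB-divergence such that $\Delta$ satisfies \prop{12} and \prop{13bis}, with equality in \prop{13}. Then $\delta$ satisfies the triangular inequality if and only if
\[
\Delta(X,Y)=\nu\big(H(X|Y),H(Y|X)\big)
\]
with $\nu$ as in Theorem~\ref{thm-norm} and $\nu(1,0)\ge1$. The normalized information distance $d^I=D^I/(D^I+I)$ is the smallest of these metrics.
\end{corollary}

\begin{proof}
Suppose that $\delta$ satisfies \prop{6}. So does $\Delta(X,Y)=\lim_tt\,\delta(XU_t,YU_t)$, and Theorem~\ref{thm-norm} applies. For independent fair bits $X$ and $Y$,
\[
1=\delta(X,Y)\le\delta(X,XY)+\delta(XY,Y)=\frac{2\nu(1,0)}{\nu(1,0)+1}.
\]
So $\nu(1,0)\ge1$. By symmetry and monotonicity, this condition gives $\Delta\ge D^I$, and hence $\delta\ge d^I$.

For the converse we follow the argument of \cite{CDR}. Put $s=\Delta(X,Z)+\Delta(Z,Y)$, which we may assume positive. We have
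\[
I(X,Z)\le I(X,Y)+H(Z|Y)\le I(X,Y)+\Delta(Z,Y).
\]
So $s+I(X,Y)\ge\Delta(X,Z)+I(X,Z)$, and similarly $s+I(X,Y)\ge\Delta(Z,Y)+I(Z,Y)$. Since $\Delta(X,Y)\le s$, it follows that
\[
\delta(X,Y)\le\frac{s}{s+I(X,Y)}\le\delta(X,Z)+\delta(Z,Y).\qedhere
\]
\end{proof}

\subsection{Around the redundancy of two covariables}

Let $Y$ be a vector to be predicted and let $X_1,X_2$ be two covariables. Properties \prop{8} and \prop{11bis} of \cite{CDR} ask that, at equal complexity, the more informative covariable be preferred, and that redundant covariables receive close scores. For extensive distances, the following forms of these requirements hold automatically.

\begin{corollary}
Let $\Delta$ be an extensive distance, with constant $\gamma$.

$(i)$ If $X_1$ and $X_2$ have the same law and $I(Y,X_1)\ge I(Y,X_2)$, then
\[
0\le\Delta(Y,X_2)-\Delta(Y,X_1)\le\gamma\big(I(Y,X_1)-I(Y,X_2)\big)\le\gamma\,D^I(X_1,X_2).
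\]

$(ii)$ If \prop{13bis} holds, then $|\Delta(Y,X_1)-\Delta(Y,X_2)|\le\gamma\,D^I(X_1,X_2)$ for all $X_1$ and $X_2$.
\end{corollary}

\begin{proof}
$(i)$ Put $t=I(Y,X_1)-I(Y,X_2)$, so that $t\le H(X_1|X_2)$. We have $\tau(Y,X_2)=\tau(Y,X_1)+(2t,0)$ and $N(2t,0)=\gamma t$. The result follows from the monotonicity and subadditivity of $N$.

$(ii)$ Theorem~\ref{thm-norm} gives $\Delta\le\nu(1,1)D^I=\gamma D^I$. Apply \prop{6}.
\end{proof}

For example, quantizations into a fixed number of equally likely cells all have the same law. Among them, one that maximizes the mutual information with $Y$ minimizes every extensive distance from $Y$ at once.

\end{document}
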